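\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{Three Voters Admitting All Candidates as Knockout Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A commission decides by majority the matches of a knockout tournament among $2^n$ candidates, with $n\geq 3$. De Baets and De Santis proved that there is a voting profile with $4n-3$ voters for which every candidate wins under a suitable bracket. We give a short proof that needs neither induction nor a table of cases. The candidates are placed on a circle, and the winning brackets are the rotations of a single one. The proof uses three voters and extends to every number of voters from five on; these are exactly the possible sizes when ties are excluded. A second bracket handles seeded tournaments with up to half of the candidates seeded, the seeds being fixed before the profile is chosen. Finally, if a Poisson number of voters draw independently and uniformly from the three preference lists, then the probability of failure is exponentially small in the expected number of voters, uniformly in $n$.
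\end{abstract}

\section{Introduction}

This paper concerns knockout tournaments whose matches are decided by a commission. Every voter has a fixed ranking of the $2^n$ candidates, and a match goes to the candidate preferred by the majority. The organizers do not vote, but they choose the initial order of the candidates, called the \emph{bracket}. Their influence is greatest when this choice alone can make any candidate the winner.

The problem of choosing a bracket in favor of a given candidate has been widely studied; see, e.g., \cite{KSV17,MS2023,W2010}. These papers show, among other things, that if the outcomes of all pairwise comparisons are drawn independently and uniformly at random, then all candidates are possible winners with probability tending to one. This remains true in the presence of seeds~\cite{MS2023}. De Baets and De Santis~\cite{DD} brought the size of the commission into the problem, which leads to two questions:
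\begin{itemize}
\item[\textbf{Q1}] Which explicit pattern of match outcomes lets every candidate win?
\item[\textbf{Q2}] How few voters can produce such a pattern?
\end{itemize}

The main result of~\cite{DD} is that, \emph{for every $n\geq3$, there is an explicit voting profile with $4n-3$ voters for which each of the $2^n$ candidates wins under some bracket}. The proof starts with a graph on eight candidates, given by its 28 arrows, together with eight brackets and a profile of ten voters obtained by Stearns' method~\cite{Stearns}. All of these are verified by inspection. Copies of the graph are then joined by a parity rule. The profile is extended recursively, by means of a gluing lemma and a lemma of Erd\H{o}s and Moser~\cite{EM}, at a cost of four voters per doubling. The same paper treats all larger commissions, up to $2^{n-3}$ seeds, and a Poisson number of voters whose mean is at least a suitable multiple of $n^3$. We know of no other proof of this result.

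Our proof also has two steps, and each takes a few lines. For \textbf{Q1}, place the candidates on a circle and let each one beat the next $2^{n-1}-1$. To make a candidate win, read the circle starting from that candidate and exchange the two middle entries (Theorem~\ref{th:bracket}). For \textbf{Q2}, three explicit preference lists produce these outcomes (Theorem~\ref{th:voters}). Repeating the three lists gives every size from five on, and in particular $4n-3$ (Corollary~\ref{cor:size}). Thus we replace the particular graphs and profiles of~\cite{DD} by simpler ones, and we use none of the results of that paper.

The circular pattern is a familiar one: it is an even-order analogue of the \emph{carousel tournament}; see, e.g.,~\cite{Cor}. In our profile, two voters agree on a transitive set of arrows and the third decides the other pairs. This is the scheme behind the characterization of three-voter majority graphs by Bachmeier et al.~\cite[Lemma~6]{Bach}. We claim no novelty for either ingredient. Our contribution is the observation that, on the circle, the rotations of one bracket serve all candidates, even under seed constraints.

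Section~\ref{sec:not} fixes the terminology. Section~\ref{sec:graph} presents the majority graphs and the brackets, and Section~\ref{sec:profile} the voters. Section~\ref{sec:random} deals with the Poisson setting, and Section~\ref{sec:conc} contains closing comments.

\section{Notations and definitions}\label{sec:not}

Throughout, $n\geq 3$ and $h=2^{n-1}$, so that $h\geq4$. The set of candidates is
\[
V=\{0,1,\ldots,2h-1\},
\]
and sums of candidates are taken modulo $2h$.

A \emph{preference list} is an ordering of $V$, from most to least preferred. A \emph{voting profile} of \emph{size} $m$ is a sequence of $m$ preference lists, one for each voter.

\begin{definition}[Majority graph]
Given a voting profile, candidate $i$ \emph{beats} candidate $j$ if $i$ precedes $j$ in more than half of the lists. The \emph{majority graph} generated by the profile has vertex set $V$ and an arrow $(i,j)$ whenever $i$ beats $j$. It is \emph{strict} if there are no ties, i.e., if any two candidates are joined by an arrow.
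\end{definition}

A \emph{bracket} $\boldsymbol\pi$ is also an ordering of $V$. In each round, the first remaining candidate meets the second, the third meets the fourth, and so on, and the losers are deleted. For a strict majority graph $G$, the candidate left after $n$ rounds is denoted by $w_n(G,\boldsymbol\pi)$. A profile generating $G$ \emph{admits all candidates as winners} if every $c\in V$ equals $w_n(G,\boldsymbol\pi)$ for some $\boldsymbol\pi$. We write $\boldsymbol\pi+c$ for the bracket obtained by adding $c$ to every entry of $\boldsymbol\pi$.

\section{Construction of the majority graphs and brackets}\label{sec:graph}

\begin{definition}[Circular graph]
A strict majority graph on $V$ is \emph{circular} if
\begin{equation}\label{eq:circ}
i \text{ beats } i+d \qquad\text{for all } i\in V \text{ and } 1\leq d\leq h-1 .
\end{equation}
\end{definition}

The direction of the arrow between the opposite candidates $i$ and $i+h$ is left free and will play no role. Take the increasing order and exchange its two middle entries:
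\begin{equation}\label{eq:pi}
\boldsymbol\pi=(\,0,\,1,\ldots,h-2,\,h \;\mid\; h-1,\,h+1,\ldots,2h-2,\,2h-1\,).
\end{equation}
The bar separates the two halves of the bracket.

\begin{theorem}\label{th:bracket}
Let $n\geq3$ and let $G$ be circular. Then $w_n(G,\boldsymbol\pi+c)=c$ for every $c\in V$.
\end{theorem}

\begin{proof}
Condition~\eqref{eq:circ} is invariant under adding $c$ to all candidates, so it suffices to deduce the case $c=0$ from it.

In the first round, $h$ loses to $h-2$, and $2h-1$ loses to $2h-2$. Apart from $h$, the rivals of $0$ in the left half are $1,\ldots,h-2$, and $0$ beats them all. Apart from $2h-1$, the rivals of $h-1$ in the right half are $h+1,\ldots,2h-2$, and $h-1$ beats them all. Hence the final is between $0$ and $h-1$, and $0$ wins it.
\end{proof}

We next consider seeds, as in~\cite{DD,MS2023}. The reader interested only in the main result may go directly to Section~\ref{sec:profile}.

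\begin{definition}[Seeds]
For $1\leq k\leq n-1$, a \emph{$k$-seeded system} is a chain $T_1\subset\cdots\subset T_k\subset V$ with $|T_u|=2^u$, where $T_u$ is the set of the top $2^u$ seeds. A bracket is \emph{valid} if, for each $u\leq k$, cutting it into $2^u$ consecutive blocks of length $2^{n-u}$ leaves one member of $T_u$ in each block.
\end{definition}

Thus the top two seeds cannot meet before the final, the top four cannot meet before the semifinals, and so on. Any two $k$-seeded systems differ by a renaming of the candidates. As in~\cite{DD}, where the labels are larger by one, we name the candidates so that
\begin{equation}\label{eq:seeds}
T_u=\{i\in V : 2^{n-u}\text{ divides } i\},\qquad u=1,\ldots,k .
\end{equation}
Start again from the increasing order. Move each of the even candidates $h-2,h,\ldots,2h-4$ two places to the right, and put $2h-2$ in the place vacated by $h-2$. This gives
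\[
\boldsymbol\sigma=(\,0,\ldots,h-3,\;2h-2,\,h-1 \;\mid\; h-2,\,h+1,\;h,\,h+3,\;\ldots,\;2h-4,\,2h-1\,).
\]

\begin{theorem}\label{th:seeds}
Let $n\geq3$, let $1\leq k\leq n-1$, and let $G$ be circular. For every $c\in V$, the bracket $\boldsymbol\sigma+c$ is valid for the seeds~\eqref{eq:seeds}, and $w_n(G,\boldsymbol\sigma+c)=c$.
\end{theorem}

\begin{proof}
To find the winner, we may again take $c=0$. In the first round, $2h-2$ loses to $h-1$, and $2h-1$ loses to $2h-4$, since $3\leq h-1$. The other rivals of $0$ in the left half lie in $\{1,\ldots,h-1\}$, and the other rivals of $h-2$ in the right half are $h,\ldots,2h-3$. By~\eqref{eq:circ}, the final is between $0$ and $h-2$, and $0$ wins it.

For validity, let $u\leq k$ and $L=2^{n-u}$, so that $L$ is even and divides $h$. In the increasing order, a block of length $L$ consists of $a,\ldots,a+L-1$, with $a$ a multiple of $L$. Passing to $\boldsymbol\sigma$ changes its set of entries in at most one element: $h-2$ is replaced by $2h-2$ in the last block of the left half, and $a+L-2$ is replaced by $a-2$ in each block of the right half. Hence every block of $\boldsymbol\sigma$ contains each residue modulo $L$ exactly once. The same is then true of $\boldsymbol\sigma+c$, so each of its blocks contains exactly one member of $T_u$.
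\end{proof}

\begin{example}\label{ex:eight}
Let $n=3$ and $c=5$. Then $\boldsymbol\pi=(0,1,2,4,3,5,6,7)$, and the tournament with bracket $\boldsymbol\pi+5$ runs as follows:
\[
(5,6,7,1,0,2,3,4)\ \longrightarrow\ (5,7,0,3)\ \longrightarrow\ (5,0)\ \longrightarrow\ (5).
\]
With the seeds $T_1=\{0,4\}$ and $T_2=\{0,2,4,6\}$, we rotate $\boldsymbol\sigma=(0,1,6,3,2,5,4,7)$ instead:
\[
(5,6,3,0,7,2,1,4)\ \longrightarrow\ (5,0,7,1)\ \longrightarrow\ (5,7)\ \longrightarrow\ (5).
\]
\end{example}

\section{Construction of the voting profile}\label{sec:profile}

The general constructions of McGarvey~\cite{McG}, Stearns~\cite{Stearns} and Erd\H{o}s and Moser~\cite{EM} use a number of voters that grows with the number of candidates. A circular graph needs only three. Let $R$ be the profile formed by
\begin{align*}
v_1&=(0,\,1,\ldots,h-1,\;\;h,\,h+1,\ldots,2h-1),\\
v_2&=(h,\,h+1,\ldots,2h-1,\;\;0,\,1,\ldots,h-1),\\
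v_3&=(2h-1,\,h-1,\;\;2h-2,\,h-2,\;\ldots,\;h,\,0).
\end{align*}
The first two lists order the classes $A=\{0,\ldots,h-1\}$ and $B=\{h,\ldots,2h-1\}$ in opposite ways, and agree within each class. The third sorts the candidates by decreasing remainder modulo $h$. Let $G_R$ be the majority graph of $R$; it is strict because the size of $R$ is odd.

\begin{theorem}\label{th:voters}
For every $n\geq 3$, the graph $G_R$ is circular. Consequently, the three-voter profile $R$ admits all $2^n$ candidates as winners.
\end{theorem}

\begin{proof}
Let $i\in V$ have remainder $r$ modulo $h$, and let $1\leq d\leq h-1$. If $r+d<h$, then $i$ and $i+d$ lie in the same class, and both $v_1$ and $v_2$ prefer $i$. If $r+d\geq h$, then they lie in different classes, so one of $v_1$ and $v_2$ prefers $i$. So does $v_3$, because the remainder of $i+d$ is $r+d-h<r$. This proves~\eqref{eq:circ}, and Theorem~\ref{th:bracket} applies.
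\end{proof}

\begin{example}
For $n=3$, the three lists are
\[
(0,1,2,3,4,5,6,7),\qquad (4,5,6,7,0,1,2,3),\qquad (7,3,6,2,5,1,4,0).
\]
In the first tournament of Example~\ref{ex:eight}, candidate $5$ wins the final against $0$ with the votes of the second and third voters.
\end{example}

Larger commissions, whether deterministic or random, are handled by one observation.

\begin{lemma}\label{lem:copies}
Suppose that every voter holds one of the lists $v_1,v_2,v_3$, and that each list is held by fewer than half of the voters. Then the majority graph is $G_R$.
\end{lemma}

\begin{proof}
An arrow of $G_R$ is opposed by at most one of the three lists, hence by fewer than half of the voters. Since $G_R$ is strict, this determines every pair.
\end{proof}

\begin{corollary}\label{cor:size}
Let $n\geq3$ and $m\geq 1$. A profile of size $m$ that has a strict majority graph and admits all $2^n$ candidates as winners exists if and only if $m=3$ or $m\geq5$. In particular, it exists for every $m\geq 4n-3$. For these sizes and any prescribed $k$-seeded system with $k\leq n-1$, the profile can be chosen so that every candidate wins under a valid bracket.
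\end{corollary}

\begin{proof}
If $m=3$ or $m\geq5$, distribute the three lists among the voters as evenly as possible. Each list is held by at most $\lceil m/3\rceil<m/2$ voters, so the majority graph is the circular graph $G_R$. Now apply Theorem~\ref{th:bracket} or, after naming the seeds as in~\eqref{eq:seeds}, Theorem~\ref{th:seeds}.

The converse is the classical two-thirds argument; see, e.g.,~\cite[Section~1]{CH}. If $m\in\{1,2,4\}$, then every arrow is supported by more than $2m/3$ voters. A voter supports at most two arrows of a directed triangle, so there is no such triangle. A strict majority graph is then transitive, and its top candidate wins under every bracket.
\end{proof}

\begin{rem}
Theorem~3 of~\cite{DD} also provides a profile of size $4n-2$ in which every match ends $2n$ votes to $2n-2$. Our construction gives these counts as well. Every match under $R$ ends two votes to one, because $v_1$ and $v_3$ disagree within each class, while $v_1$ and $v_2$ disagree across the classes. It therefore suffices to take two copies of $R$ and add $2n-4$ pairs of mutually reversed lists, which is the usual padding device~\cite{DD,McG}.
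\end{rem}

\section{Random number of voters}\label{sec:random}

We now apply the Poisson model of~\cite{DD} to the profile $R$. The number of voters has distribution $\mathrm{Poi}(\lambda)$, and each voter picks one of $v_1,v_2,v_3$ independently and uniformly. Let $\widehat G$ be the resulting majority graph. Whenever $\widehat G=G_R$, all the brackets of Section~\ref{sec:graph} produce their intended winners.

\begin{theorem}\label{th:random}
For every $n\geq3$ and $\lambda>0$,
\[
\mathbb P(\widehat G\neq G_R)\leq 3e^{-\gamma\lambda},
\qquad\text{where }\gamma=1-\frac{2\sqrt2}{3}>0 .
\]
\end{theorem}

\begin{proof}
Let $W_\ell$ be the number of voters who pick $v_\ell$. By Poisson thinning, $W_1,W_2,W_3$ are independent with distribution $\mathrm{Poi}(\lambda/3)$, so $\mathbb E(s^{W_\ell})=e^{\lambda(s-1)/3}$ for $s>0$. Markov's inequality gives
\begin{align*}
\mathbb P(W_1\geq W_2+W_3)&\leq \mathbb E\Big(\big(\sqrt2\,\big)^{W_1-W_2-W_3}\Big)\\
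&=\exp\Big\{\frac{\lambda}{3}\big(\sqrt2-1\big)+\frac{2\lambda}{3}\Big(\frac1{\sqrt2}-1\Big)\Big\}=e^{-\gamma\lambda}.
\end{align*}
By Lemma~\ref{lem:copies}, $\widehat G\neq G_R$ is possible only if some $W_\ell$ is at least the sum of the other two. The union bound over $\ell$ completes the proof.
\end{proof}

If $\lambda=\lambda_n$ depends on $n$, the probability of failure thus tends to zero as soon as $\lambda_n\to\infty$. It decays exponentially in $n$ as soon as $\liminf \lambda_n/n>0$. For the profiles of~\cite{DD}, exponential decay was obtained under the stronger hypothesis $\liminf\lambda_n/n^3>16\ln2$.

\begin{example}
Since $100\gamma>5.71>\ln 300$, an expected number of $100$ voters gives $\widehat G=G_R$ with probability greater than $99\%$, for every $n\geq 3$. The corresponding example in~\cite{DD} uses an expected number of $394$ voters for eight candidates.
\end{example}

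\section{Conclusion}\label{sec:conc}

The theorem of De Baets and De Santis follows from two facts about the circle: three voters can make each candidate beat the next $2^{n-1}-1$, and one exchange in the circular order gives a winning bracket for its first candidate. The same construction determines all possible sizes of a commission without ties, raises the number of seeds from $2^{n-3}$ to $2^{n-1}$, and gives a Poisson bound that does not depend on $n$. The hypothesis $n\geq3$ is needed, as noted in~\cite{DD}: two candidates have only one possible match, and four candidates cannot each win two of their six possible matches.

We have not settled the question, raised in~\cite{DD}, of making any two prescribed candidates the finalists. The graph $G_R$ does not achieve this for $n=3$: candidates $0$ and $1$ would have to defeat four distinct opponents before the final, and only $2$, $3$ and $4$ are available.

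\begin{thebibliography}{10}

\bibitem{Bach}
G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.~G. Seedig.
\newblock $k$-Majority digraphs and the hardness of voting with a constant number of voters.
\newblock {\em J. Comput. System Sci.}, 105:130--157, 2019. Numbering as in arXiv:1704.06304.

\bibitem{CH}
L.~Chindelevitch and A.~Harutyunyan.
\newblock Tournaments determined by three and five voters.
\newblock arXiv:2607.26690, 2026.

\bibitem{Cor}
L.~N. Coregliano.
\newblock Quasi-carousel tournaments.
\newblock arXiv:1503.04124, 2015.

\bibitem{DD}
B.~De~Baets and E.~De~Santis.
\newblock Voting profiles admitting all candidates as knockout winners.
\newblock arXiv:2407.01382, 2024. Numbering as in the version with this title.

\bibitem{EM}
P.~Erd\H{o}s and L.~Moser.
\newblock On the representation of directed graphs as unions of orderings.
\newblock {\em Publ. Math. Inst. Hungar. Acad. Sci.}, 9:125--132, 1964.

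\bibitem{KSV17}
M.~P. Kim, W.~Suksompong, and V.~Vassilevska~Williams.
\newblock Who can win a single-elimination tournament?
\newblock {\em SIAM J. Discrete Math.}, 31(3):1751--1764, 2017.

\bibitem{MS2023}
P.~Manurangsi and W.~Suksompong.
\newblock Fixing knockout tournaments with seeds.
\newblock {\em Discrete Appl. Math.}, 339:21--35, 2023.

\bibitem{McG}
D.~C. McGarvey.
\newblock A theorem on the construction of voting paradoxes.
\newblock {\em Econometrica}, 21:608--610, 1953.

\bibitem{Stearns}
R.~Stearns.
\newblock The voting problem.
\newblock {\em Amer. Math. Monthly}, 66:761--763, 1959.

\bibitem{W2010}
V.~Vassilevska~Williams.
\newblock Fixing a tournament.
\newblock In {\em Proceedings of the 24th AAAI Conference on Artificial Intelligence}, pages 895--900, 2010.

\end{thebibliography}

\end{document}
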